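# High-Accuracy Ranking with Constraints in Nearly Linear Time on Tall Instances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender with diversity, freshness or fairness targets can choose a distribution over rankings by solving a linear program. We study this program for $n$ items, $m\le n$ constraints and one attention vector shared by all metrics. For arbitrary attention scores, we solve it to additive error $\varepsilon$, in both the objective and the constraints, with $\tilde O(nm+\sqrt n\,m^\omega)$ expected real-arithmetic operations. Here $\omega$ is the matrix multiplication exponent, and $\tilde O$ hides factors polylogarithmic in $n$, $1/\varepsilon$ and the magnitude of the data. For $m\le n^{0.36}$ the bound is $\tilde O(nm)$, nearly the cost of reading a dense constraint matrix. The best earlier bound we know for dense instances in this range is $\tilde O(nm^2)$. The result also covers rank regression and ordered weighted $\ell_1$ regression with box-bounded coefficients. The proof combines a sparse constant-factor approximation of the permutahedron around any of its points with an interior point method that moves by random pairwise exchanges.

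**KEYWORDS:** ranking, linear programming, permutahedron, interior point methods

## 1 INTRODUCTION

The position of an item in a list determines how much attention it receives. Many requirements on a recommender are therefore linear constraints on expected attention. Singh and Joachims [22] expressed the search for the best randomized ranking under such constraints as a linear program (LP) with $n^2$ variables.

Zhernov et al. [26] observed that when all metrics share one attention vector, the dual has only $m$ variables and can be evaluated by sorting. Their NodeHopper algorithm exploits this and is fast on instances with a few constraints. Its guarantee is finite termination, for equality constraints under a nondegeneracy assumption. Its bound on the cost of one iteration contains a factor $2^m$.

The input has about $nm$ numbers. Can the LP be solved in about the time needed to read them? A single evaluation of the dual already uses that budget, and cutting plane methods make about $m$ evaluations. Nearly linear time solvers for tall LPs do not apply directly either, because the known compact formulations add at least of order $n$ equations when the attention scores are distinct.

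This paper gives a positive answer, at high accuracy, for every attention vector and all $m\le n^{0.36}$.

### 1.1 Contributions

1. We solve the constrained ranking LP to error $\varepsilon$ in $\tilde O(nm+\sqrt n\,m^\omega)$ expected operations for all $m\le n$ (Theorem 3.1 and Corollary 3.2). Inequalities, degeneracy and infeasibility are all handled.
2. We show that around any of its points, a permutahedron is approximated within a factor $48$, up to a negligible additive error, by a sum of simple polytopes with $\tilde O(n)$ variables in total (Theorem 3.5).
3. We give a high-accuracy solver for LPs with $N$ bounded variables, $m$ dense equations and any number of disjoint zero-sum constraints. From an interior starting point it uses $\tilde O(Nm+\sqrt N\,m^\omega)$ operations (Theorem 3.7).

The results are asymptotic. We report no experiments, and we claim no improvement for very sparse constraint matrices.

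### 1.2 Related work

**General methods applied to ranking:** The cutting plane method of [15], applied to the dual from [26], takes $\tilde O(nm^2)$ operations on dense data. Goemans's formulation of the permutahedron [11] together with the solver of [7] gives $\tilde O(n^\omega)$ at the current value of $\omega$. These are the best earlier high-accuracy bounds we know for arbitrary attention scores. Up to logarithmic factors, ours is never worse than the first, and it improves on the second for $m\le n^{0.78}$. Kletti et al. [17] use the permutahedron to compute fairness–utility trade-offs in $O(n^2\log n)$ time.

**Special cases:** Sums of the $k$ largest affine functions, and rectilinear convex ordered medians, can be minimized in nearly linear time in fixed dimension [16, 20]. LPs with $n$ bounded variables and $m$ equations can be solved in time $\tilde O(nm+m^{2.5})$ [3, 5]. This covers attention vectors with polylogarithmically many distinct values, but not position discounts such as $1/\log_2(k+1)$.

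**Approximating base polytopes:** Repeatedly optimizing over an inner approximation centered at the current point is the scheme of Axiotis et al. [2]. Their approximation applies to all submodular functions and loses a factor quadratic in the size of the ground set. Veldt et al. [25] sparsify concave functions of cardinality with star-shaped gadgets, at a cost polynomial in $1/\varepsilon$. Theorem 3.5 uses similar gadgets for the residual function at an arbitrary point. Its grouping by scales follows well-separated pair decompositions [6].

**Block-structured LPs:** Disjoint sum constraints are the generalized upper bounds of [9]. The nearly linear algorithm of [8] is exponential in $m$, and treewidth-based solvers [10, 13] are superlinear in $m$. Our solver borrows the hyperbolic cosine potential from [7, 19]. It borrows sampled primal steps, tolerated infeasibility and sketch-based sampling from [3, 4, 5]. Those methods sample at least as many variables per step as there are equations, which here can be of order $N$. We avoid this by sampling exchanges that preserve every block sum. The choice of partner in an exchange resembles clique sampling in [18].

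## 2 FORMULATION OF THE PROBLEM

### 2.1 Problem description

**Notation:** We write $[n]=\{1,\dots,n\}$, $x(S)=\sum_{i\in S}x_i$ and $t_+=\max(t,0)$. The support function of a set $X$ is $h_X(s)=\max_{x\in X}s^\top x$. Unmarked norms are Euclidean, and $\|u\|_H^2=u^\top Hu$.

**Exposure:** The positions have attention scores $a_1\ge\dots\ge a_n$. A distribution over rankings gives item $i$ an expected score $x_i$, called its exposure. The possible exposure vectors form the permutahedron $\Pi$, the convex hull of all permutations of $a$. By Rado's theorem [21],

$$\Pi=\{x:\ x(S)\le a_1+\dots+a_{|S|}\text{ for all }S\subseteq[n],\text{ with equality for }S=[n]\}.\tag{1}$$

**The ranking LP:** Given $c\in\mathbb R^n$, $M\in\mathbb R^{m\times n}$ and $\theta\in\mathbb R^m$, the problem of [26] is

$$\max_{x\in\Pi}\ c^\top x\quad\text{subject to}\quad M_{\rm eq}x=\theta_{\rm eq},\qquad M_{\rm neq}x\ge\theta_{\rm neq}.\tag{2}$$

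Let $\operatorname{viol}(x)$ be the sum of the amounts by which $x$ violates the $m$ constraints.

### 2.2 Saddle-point form

Fix a box $D=\prod_{k=1}^m[\lambda_k^-,\lambda_k^+]$ and put $\ell(x,\lambda)=c^\top x+\lambda^\top(Mx-\theta)$. Define

$$V(x)=\min_{\lambda\in D}\ell(x,\lambda),\qquad L(\lambda)=\max_{x\in\Pi}\ell(x,\lambda)=\operatorname{sort}(c+M^\top\lambda)^\top a-\theta^\top\lambda,$$

where sorting is in nonincreasing order. The function $L$ is the dual objective of [26]. For all $x\in\Pi$ and $\lambda\in D$ we have $V(x)\le L(\lambda)$.

### 2.3 Model and standard tools

We count operations on real numbers: arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian draws. We fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Positive definite matrices can then be inverted within the same bound. Numerical exponents use $\omega=2.372$ [1].

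We use four standard facts.

* **(F1) Gaussian projection.** If $G$ has $k$ rows and independent $\mathcal N(0,1/k)$ entries, $u$ is fixed and $0<\alpha<1$, then $\|Gu\|^2\in(1\pm\alpha)\|u\|^2$ except with probability $2e^{-k\alpha^2/8}$.
* **(F2) Bernstein's inequality** [24]. If $X_i\in\mathbb R^m$ are independent, $\|X_i\|\le r_0$ and $\sum_i\mathbb E\|X_i\|^2\le s_0$, then $\|\sum_i(X_i-\mathbb EX_i)\|\le t$ except with probability $(m+1)\exp(-t^2/(2s_0+2r_0t))$.
* **(F3) Matrix Chernoff bound** [24]. Suppose independent positive semidefinite $m\times m$ matrices have norms at most $1/K$ and expected sum $I$. Then their sum has spectrum in $[0.9,1.1]$ except with probability $2me^{-K/300}$.
* **(F4) Subspace embedding** [23]. For $C\in\mathbb R^{N\times m}$, one can compute in $\tilde O(Nm)$ operations a matrix $\tilde C$ with $\tilde O(m)$ rows such that $0.9\,C^\top C\preceq\tilde C^\top\tilde C\preceq1.1\,C^\top C$. The cost is polylogarithmic in the inverse failure probability.

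## 3 A FAST ALGORITHM FOR ARBITRARY ATTENTION SCORES

### 3.1 Main result

**Theorem 3.1.** *Let $1\le m\le n$ and $0<\varepsilon\le1/2$. Let $U\ge2$ bound the absolute values of the entries of $a,c,M,\theta$ and of the endpoints of $D$. A randomized algorithm returns $x\in\Pi$ and $\lambda\in D$ with $L(\lambda)-V(x)\le\varepsilon$. Its answer is always correct, and its expected number of operations is*

$$\big(nm+\sqrt n\,m^\omega\big)\log^{O(1)}(nU/\varepsilon).$$

*Proof.* See Section 3.6. ∎

Since $\sqrt n\,m^\omega=(nm\cdot m^{2\omega-1})^{1/2}$, the bound is at most $\tilde O(nm+m^{3.75})$. It is $\tilde O(nm)$ when $m\le n^{0.36}$.

**Corollary 3.2.** *Under the same assumptions on $m,\varepsilon,a,c,M,\theta$, and in the same expected time, one can either correctly report that (2) is infeasible or return a distribution over at most $n$ rankings. Its exposure vector satisfies $\operatorname{viol}(x)\le\varepsilon$ and $c^\top x\ge c^\top x'-\varepsilon$ for every feasible $x'$. A ranking can be drawn from it in $O(n)$ operations.*

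*Proof.* Put $P=(2nU^2+1)/\varepsilon$. Use the interval $[-P,P]$ for each equality and $[0,P]$ for each inequality, so that $V(x)=c^\top x-P\operatorname{viol}(x)$. Apply Theorem 3.1.

Every feasible $x'$ satisfies $L(\lambda)\ge c^\top x'\ge-nU^2$. If $L(\lambda)<-nU^2$, report infeasibility. Otherwise

$$P\operatorname{viol}(x)=c^\top x-V(x)\le2nU^2+\varepsilon,\qquad c^\top x\ge V(x)\ge L(\lambda)-\varepsilon.$$

Lemma 3.3 below supplies the distribution. ∎

The term $nm$ is necessary. With $a=\mathbf 1$ and constraints $Mx=0$, an algorithm must distinguish the zero matrix from a matrix with a single entry equal to $1$.

### 3.2 Theoretical foundations

A *schedule* assigns a ranking to each $t\in[0,1)$, so that the position of each item is a step function of $t$. Drawing $t$ uniformly gives a distribution over rankings.

Each step of each of these functions is a *piece* $p$. Its *owner* is the item, its *mass* $w(p)>0$ is the length of the step, and its *height* $a(p)$ is the attention score of its position. The pieces of any one item have total mass $1$, as do the pieces at any one position.

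**Lemma 3.3.** *Given $x\in\Pi$, a schedule with exposure vector $x$, at most $3n$ pieces and at most $n$ distinct rankings can be computed in $\tilde O(n)$ operations.*

This is essentially the construction of Gonzalez and Sahni for uniform machines [12]. Appendix A gives a proof.

**Definition 3.4. Pools:** Fix such a schedule and a number $0<\zeta_0\le1/2$. A *scale* is a power of two $\Delta\in[\zeta_0,U]$. For a scale $\Delta$ and an integer $j$, the pool $(\Delta,j)$ consists of

* *receivers:* the pieces with $(j-2)\Delta<a(p)\le(j-1)\Delta$;
* *donors:* the pieces with $(j+1)\Delta\le a(p)<(j+5)\Delta$.

A pool is *kept* if its receivers and its donors each have total mass at least $\zeta_0$. A kept pool has one variable in $[0,\Delta w(p)/8]$ for each receiver and one in $[-\Delta w(p)/8,0]$ for each donor. Its variables must sum to zero.

Given values for the variables of all kept pools, let $d_i$ be the sum of those whose piece is owned by item $i$. Let $Q\subseteq\mathbb R^n$ be the set of resulting vectors $d$.

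At each scale, a piece is a receiver in one pool and a donor in four. There are thus $O(n\log(U/\zeta_0))$ variables. Binary search and sorting construct them with polylogarithmic overhead.

**Theorem 3.5.** *For every $a\in[-U,U]^n$ and every $x\in\Pi$, we have $x+Q\subseteq\Pi$. Moreover, for all $s\in\mathbb R^n$,*

$$h_{\Pi-x}(s)\le48\,h_Q(s)+84\,nU\zeta_0\|s\|_\infty.$$

*Proof.* See Section 3.4. ∎

Optimizing over $x+Q$ leads to the following class of LPs.

**Definition 3.6. Block program:** The indices $e\in[N]$ are partitioned into blocks, and $B(e)$ is the block of $e$. Given bounds $l_e<u_e$, let

$$\mathcal F=\Big\{f:\ l\le f\le u,\ \sum_{e\in B}f_e=0\text{ for every block }B\Big\}.$$

The program is $\max\{r^\top f:f\in\mathcal F,\ Af=b\}$, where $A$ has columns $A_e\in\mathbb R^m$. We require the differences $A_i-A_j$ with $B(i)=B(j)$ to span $\mathbb R^m$. The dual function is

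$$\Psi(y)=\max_{f\in\mathcal F}\ r^\top f+y^\top(Af-b).$$

**Theorem 3.7.** *Let $0<\zeta\le1/4$, and let $\Gamma>0$ satisfy $|r_e|(u_e-l_e)\le\Gamma$ for all $e$. Suppose a feasible $f^0$ is given in which every coordinate is at distance at least $\zeta(u_e-l_e)$ from both of its bounds. In*

$$\big(Nm+\sqrt N\,m^\omega\big)\log^{O(1)}(N/\zeta)$$

*operations, with probability at least $1-\zeta$, one can find $f\in\mathcal F$ and $y\in\mathbb R^m$ such that some feasible $f^*$ satisfies*

$$|f_e-f_e^*|\le\zeta(u_e-l_e)\ \text{ for all }e,\qquad\Psi(y)-r^\top f^*\le\zeta\Gamma.$$

*Proof.* See Section 3.5. ∎

### 3.3 Description of the algorithm

#### 3.3.1 Outer loop

Start at $x=a$. In each round, build the pools at $x$ and form the following block program.

Each kept pool is a block. A variable whose piece is owned by item $i$ has reward $c_i$, and its column is the $i$-th column of $M$. Write $x(f)\in x+Q$ for the exposure vector determined by the pool variables.

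Put $R=2nU^2$, so that $\|Mx'-\theta\|_\infty\le R$ for all $x'\in\Pi$. For each constraint $k$, add a block of three variables, where $\mathbf e_k$ is the $k$-th unit vector:

| Variable | Range | Column | Reward |
|---|---|---|---|
| $f_k^+$ | $[0,4R]$ | $-\mathbf e_k$ | $\lambda_k^-$ |
| $f_k^-$ | $[0,4R]$ | $\mathbf e_k$ | $-\lambda_k^+$ |
| $f_k^\circ$ | $[-8R,0]$ | $0$ | $0$ |

These blocks ensure the spanning condition. Set $b=\theta-Mx$. The equations $Af=b$ then read

$$(Mx(f)-\theta)_k=f_k^+-f_k^-.$$

Apply Theorem 3.7 to obtain $f$ and $y$. The round outputs $x^+=x(f)$ and the point $\lambda$ obtained by clipping $y$ to $D$. The next round starts at $x^+$.

#### 3.3.2 Solver for block programs

**Parameters:** Let $c_0\le1/500$ be a small absolute constant, and then let $C_0$ be a sufficiently large one. Put

$$K=\lceil C_0\log(N/\zeta)\rceil,\qquad\gamma=c_0/K,\qquad\eta=\gamma/(100\sqrt N).$$

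**State:** The solver keeps a point $f\in\mathcal F$ strictly inside its bounds, multipliers $y\in\mathbb R^m$ and $t_B\in\mathbb R$, a path parameter $\beta>0$, and a working objective $\tilde r$. With the barrier $\phi_e(t)=-\log(t-l_e)-\log(u_e-t)$, define

$$\sigma_e=\phi_e''(f_e)^{-1/2},\qquad s_e=\beta\big(\tilde r_e+A_e^\top y+t_{B(e)}\big),\qquad v_e=\sigma_e\big(\phi_e'(f_e)-s_e\big).$$

The vector $v$ measures distance from the central path, and $\rho=b-Af$ measures infeasibility. Note that $\sigma_e$ is at most the distance from $f_e$ to either bound.

Let $W_B=\sum_{e\in B}\sigma_e^2$. A bar denotes a block average with weights $\sigma_e^2/W_B$. Let $C$ be the $N\times m$ matrix with rows $C_e^\top$, where $C_e=\sigma_e(A_e-\bar A_{B(e)})$, and put $H=C^\top C$. Then

$$z^\top Hz=\sum_B\min_t\sum_{e\in B}\sigma_e^2(A_e^\top z-t)^2.\tag{3}$$

The spanning condition makes $H$ positive definite. The leverage scores $\tau_e=C_e^\top H^{-1}C_e$ sum to $m$.

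The solver never forms $H$. It stores an approximation $\tilde H$, and possibly outdated copies $\hat v_e$ of the $v_e$. Put

$$\psi_e=\sinh(K\hat v_e),\qquad\hat Z=(N+\|\psi\|^2)^{1/2}.$$

**Algorithm 1: one exchange step.** Lines 1–4 use the state at the start of the step. Vectors of length $N$ are defined implicitly and are evaluated only at sampled indices.

1. Set $g=-\gamma\psi/\hat Z$ and $z=\tilde H^{-1}(\rho-C^\top g)$. Define
$$q_e=g_e/\sigma_e+A_e^\top z,\qquad\delta_e=\sigma_e(q_e-\bar q_{B(e)}).$$
2. Draw independent $z_1,\dots,z_K\sim\mathcal N(0,\tilde H^{-1})$. Define
$$\tilde\tau_e=\frac2K\sum_{k=1}^K(C_e^\top z_k)^2,\qquad\pi_e=K\Big(\tilde\tau_e+\frac1{\sqrt N}+\frac{\sqrt N\,\delta_e^2}{\gamma^2}+\frac{\sqrt N\,g_e^2}{\gamma^2}\Big),\qquad\nu_e=\frac{\pi_e}{\sigma_e^2}.$$
3. Run $12Km$ independent trials. Each returns index $e$ with probability $\tilde\tau_e/(12m)$, and otherwise returns nothing. The next $\tilde H$ is the sum of $C_eC_e^\top/(K\tilde\tau_e)$ over the returned indices.
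4. Run $N_0=\lceil300K(m+\sqrt N)\rceil$ independent trials. Each returns index $i$ with probability $\pi_i/N_0$, and otherwise returns nothing. For each returned $i$, choose a partner $j\in B(i)$ with probability $\sigma_j^2/W_{B(i)}$. Add
$$T_{ij}=\frac{q_i-q_j}{\nu_i+\nu_j}$$
to $f_i$ and subtract it from $f_j$.
5. Add $z/\beta$ to $y$, and subtract $\bar q_B/\beta$ from every $t_B$. Then multiply $\beta$ by $1+\eta'$, where $\eta'=\pm\eta$.
6. For every index returned or chosen as a partner in line 4, set $\hat v_e$ to the new $v_e$.

**The two phases:** Start with $f=f^0$, $\tilde r_e=\phi_e'(f_e^0)$, $\beta=1$ and zero multipliers. Then $v=\hat v=0$ and $\rho=0$. Obtain the first $\tilde H$ from (F4).

Take steps with $\eta'=-\eta$ until $\beta\le\zeta\gamma$. Then replace $\tilde r$ by $r/(\zeta\Gamma)$ and refresh all $\hat v_e$. Take steps with $\eta'=\eta$ until $\beta\ge2N$. Finish with the correction of $\rho$ described at the end of Section 3.5.

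#### 3.3.3 Complexity analysis

There are $O(\sqrt N K^2)$ steps. Appendix B implements each trial and each update in $\tilde O(m)$ operations, after $\tilde O(Nm)$ preprocessing.

The matrix $\tilde H$ always has the form $\tilde C^\top\tilde C$, where $\tilde C$ has $\tilde O(m)$ rows. Forming and inverting it costs $\tilde O(m^\omega)$. Applying $\tilde H^{-1}\tilde C^\top$ to standard Gaussian vectors produces the $z_k$.

A step therefore costs $\tilde O(\sqrt N\,m+m^\omega)$, and the total is $\tilde O(Nm+\sqrt N\,m^\omega)$.

### 3.4 Proof of Theorem 3.5

For $S\subseteq[n]$ with $k=|S|\ge1$, put $\operatorname{ex}(S)=a_1+\dots+a_k-x(S)$. Write $p\in S$ if the owner of $p$ is in $S$.

**Proof that $x+Q\subseteq\Pi$:** Let $t=a_k$. Every position and every item has mass $1$, so

$$a_1+\dots+a_k=kt+\sum_pw(p)(a(p)-t)_+,\qquad x(S)=kt+\sum_{p\in S}w(p)(a(p)-t).$$

Subtracting gives

$$\operatorname{ex}(S)=\sum_{p\in S}w(p)(t-a(p))_++\sum_{p\notin S}w(p)(a(p)-t)_+.\tag{4}$$

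Let $d\in Q$, and call $\Delta w(p)/8$ the capacity of $p$ in a pool of scale $\Delta$. A pool contributes to $d(S)$ at most the total capacity of its receivers in $S$. Its variables sum to zero, so it also contributes at most the total capacity of its donors outside $S$. Use the first bound if $j\Delta\le t$ and the second if $j\Delta>t$.

A piece $p\in S$ is then charged at most once per scale, and only at scales $\Delta\le t-a(p)$. Its total charge is at most $2w(p)(t-a(p))_+/8$.

A piece $p\notin S$ is charged at most four times per scale, and only at scales $\Delta\le a(p)-t$. Its total charge is at most $w(p)(a(p)-t)_+$.

By (4), $d(S)\le\operatorname{ex}(S)$. Also $d([n])=0$, so (1) gives $x+d\in\Pi$.

**Proof that the pools recover a constant fraction of $\operatorname{ex}(S)$:** Consider the pieces outside $S$ at positions $1,\dots,k$, and the pieces in $S$ at positions after $k$. These two families have the same total mass. Choose any coupling $\mu(p,p')\ge0$ between them with marginals $w$. Then

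$$\operatorname{ex}(S)=\sum_{p,p'}\mu(p,p')\big(a(p)-a(p')\big),$$

and every difference lies in $[0,2U]$.

Pairs whose difference is below three times the smallest scale contribute at most $6n\zeta_0$. Every other pair has its difference in $[3\Delta,6\Delta)$ for exactly one scale $\Delta$. Assign it to the pool $(\Delta,j)$ in which $p'$ is a receiver. Then $(j+1)\Delta<a(p)<(j+5)\Delta$, so $p$ is a donor of that pool.

A discarded pool is assigned mass less than $\zeta_0$, and at most $3n$ pools per scale have a receiver. Discarded pools therefore account for at most

$$\sum_\Delta3n\cdot6\Delta\zeta_0\le36nU\zeta_0.$$

For each pair in a kept pool, transfer $\Delta\mu(p,p')/8$ from $p$ to $p'$. These transfers respect all capacities, and each is at least $\mu(p,p')(a(p)-a(p'))/48$. Hence

$$\operatorname{ex}(S)\le48\max_{d\in Q}d(S)+42nU\zeta_0.\tag{5}$$

**Passing from sets to arbitrary directions:** Let $S_t=\{i:s_i\ge t\}$. In each kept pool, start with all variables at their lower bounds. Raise them one at a time toward their upper bounds, in nonincreasing order of the owner's $s_i$, until their sum is zero.

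For every $t$, either all of the pool's variables owned in $S_t$ are at their upper bounds, or all the others are at their lower bounds. The resulting $d^s\in Q$ thus maximizes $d(S_t)$ for all $t$ simultaneously.

Every zero-sum vector $d$ satisfies $s^\top d=\int_{\min s}^{\max s}d(S_t)\,dt$. For $x'\in\Pi$, (1) and (5) now give

$$s^\top(x'-x)\le\int_{\min s}^{\max s}\operatorname{ex}(S_t)\,dt\le48\,s^\top d^s+84\,nU\zeta_0\|s\|_\infty.\qquad∎$$

### 3.5 Proof of Theorem 3.7

We analyze the ideal algorithm, whose trials have exactly the stated distributions. Appendix B shows that the implementation can be coupled to it with high probability. Call an event *negligible* if its probability is at most $(NK)^{O(1)}e^{-\Omega(K)}$, with absolute constants.

We show that the following invariants hold throughout, outside negligible events:

* **(I1)** $\|v\|_\infty\le0.01$.
* **(I2)** $\|v-\hat v\|_\infty\le2\gamma$.
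* **(I3)** $0.8H\preceq\tilde H\preceq1.25H$.
* **(I4)** $\|\rho\|_{H^{-1}}\le\gamma$.

They hold initially if (F4) is run with failure probability $e^{-K}$. We stop the analysis at the first failure of an invariant, or of one of the events (7) and (11) below. Consider a step that starts with all invariants true. We write $f',v',H'$ for the values after the step.

**Size of the intended step:** Let $\Omega$ be the orthogonal projection onto the vectors $\xi$ with $\sum_{e\in B}\sigma_e\xi_e=0$ in every block. Then $\Omega C=C$ and $\delta=\Omega g+Cz$.

We have $\|g\|\le\gamma$, and so $\|C^\top g\|_{H^{-1}}\le\gamma$. By (I3) and (I4), $\|Cz\|\le2.5\gamma$. Moreover,

$$\rho-\sum_e\sigma_e\delta_eA_e=\rho-C^\top\delta=(I-H\tilde H^{-1})(\rho-C^\top g).$$

It follows that

$$\|\delta\|\le4\gamma,\qquad\Big\|\rho-\sum_e\sigma_e\delta_eA_e\Big\|_{H^{-1}}\le\gamma/2.\tag{6}$$

By (F1) with $\alpha=0.2$ and (I3), outside a negligible event,

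$$\tau_e\le\tilde\tau_e\le3\tau_e\quad\text{for all }e.\tag{7}$$

Condition on Gaussian vectors for which this holds. Then $\sum_e\tilde\tau_e\le3m$ and $\sum_e\pi_e\le K(3m+18\sqrt N)$, so all trials are well defined.

**Mean and variance of the exchanges:** Put $\xi_e=(f_e'-f_e)/\sigma_e$. Since $T_{ji}=-T_{ij}$, both orders of a pair have the same effect. The expected number of trials selecting an unordered pair of distinct indices $i,j\in B$ is

$$\mu_{ij}=\frac{\pi_i\sigma_j^2+\pi_j\sigma_i^2}{W_B}=\frac{\sigma_i^2\sigma_j^2}{W_B}(\nu_i+\nu_j).$$

Thus $\sum_j\mu_{ij}T_{ij}=\sigma_i^2(q_i-\bar q_B)$, which says that $\mathbb E\xi=\delta$.

The third term of $\pi_i$ gives $(q_i-\bar q_B)^2\le\gamma^2\nu_i/(K\sqrt N)$. Hence

$$T_{ij}^2\le\frac{2\gamma^2}{K\sqrt N(\nu_i+\nu_j)}.\tag{8}$$

The second term of $\pi_i$ gives $\nu_i\ge K/(\sqrt N\sigma_i^2)$. Using this and the formula for $\mu_{ij}$,

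$$\frac{T_{ij}^2}{\sigma_i^2}\le\frac{2\gamma^2}{K^2},\qquad\operatorname{Var}\xi_i\le\sum_j\mu_{ij}\frac{T_{ij}^2}{\sigma_i^2}\le\frac{2\gamma^2}{K\sqrt N}.\tag{9}$$

Finally, $A_i-A_j=C_i/\sigma_i-C_j/\sigma_j$. The first term of $\pi_i$ and (7) therefore give $\|A_i-A_j\|_{H^{-1}}^2\le2(\nu_i+\nu_j)/K$. For $X_{ij}=T_{ij}H^{-1/2}(A_i-A_j)$, we obtain $\|X_{ij}\|\le2\gamma/K$ from (8), and

$$\sum_{\{i,j\}}\mu_{ij}\|X_{ij}\|^2\le\frac2K\sum_B\sum_{\{i,j\}\subseteq B}\frac{\sigma_i^2\sigma_j^2}{W_B}(q_i-q_j)^2=\frac2K\|\delta\|^2\le\frac{32\gamma^2}K.\tag{10}$$

Apply (F2) to the independent trials, using (9) and (10). Outside a negligible event,

$$\|\xi-\delta\|_\infty\le\gamma,\qquad\Big\|\sum_e\sigma_e(\xi_e-\delta_e)A_e\Big\|_{H^{-1}}\le\gamma/4.\tag{11}$$

**Proof of (I3) and (I4):** By (6) and (11), $\|\xi\|_\infty\le5\gamma\le0.01$. The distances to the bounds, and hence all $\sigma_e$, change by factors in $[0.99,1.01]$. In particular, $f'$ is strictly inside its bounds. Exchanges preserve block sums exactly, so $f'\in\mathcal F$.

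By (3), $0.99^2H\preceq H'\preceq1.01^2H$. By (7) and (F3), the matrix built in line 3 lies between $0.9H$ and $1.1H$ outside a negligible event. This proves (I3).

By (6) and (11), the new residual has $H^{-1}$-norm at most $3\gamma/4$. Passing from $H$ to $H'$ increases this by a factor of at most $1/0.99$, which proves (I4).

**Change in centrality:** Fix $e$ and omit it from the notation. Put $\kappa_1=\sigma/(f-l)$ and $\kappa_2=\sigma/(u-f)$, so that $\kappa_1^2+\kappa_2^2=1$. Define

$$F(\xi)=\frac{\kappa_2}{1-\kappa_2\xi}-\frac{\kappa_1}{1+\kappa_1\xi},\qquad J(\xi)=\Big(\frac{\kappa_1^2}{(1+\kappa_1\xi)^2}+\frac{\kappa_2^2}{(1-\kappa_2\xi)^2}\Big)^{-1/2}.$$

Here $F(\xi)=\sigma\phi'(f+\sigma\xi)$, and $J(\xi)$ is the ratio of the new $\sigma$ to the old one. Direct calculation gives

$$|F(0)|\le1,\qquad F'(0)=1,\qquad J(0)=1,\qquad|J'(0)|=|\kappa_1^3-\kappa_2^3|\le1.$$

Both second derivatives are bounded by an absolute constant for $|\xi|\le1/2$.

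Line 5 adds $A_e^\top z-\bar q_{B(e)}=(\delta-g)/\sigma$ to $s$, and then multiplies $s$ by $1+\eta'$. Since $\sigma s=F(0)-v$, we have exactly

$$v'=J(\xi)\big(v+\chi+F(\xi)-F(0)\big),\qquad\chi=g-\delta-\eta'\big(F(0)-v+\delta-g\big).\tag{12}$$

The vector $\chi$ is fixed before the trials. It satisfies $|\chi_e-(g_e-\delta_e)|\le2\eta$, and so $\|\chi\|\le6\gamma$. On the event (11), Taylor expansion gives

$$v_e'=v_e+d_e+O(\xi_e^2+\chi_e^2),\qquad d_e=\chi_e+\big(1+J_e'(0)v_e\big)\xi_e.\tag{13}$$

**Proof of (I2):** An index involved in line 4 is refreshed. For any other index, $\xi_e=0$, so $v_e'=v_e+\chi_e$ by (12). The inequality of arithmetic and geometric means gives

$$|\chi_e|\le|g_e|+|\delta_e|+2\eta\le2\gamma\pi_e/K.$$

The conditional probability that no trial in line 4 returns $e$ is at most $\exp(-\pi_e)$.

Fix $e$ and a starting step. Consider $\exp(\sum\pi_e)$, summed over the steps since then, multiplied by the indicator that none of those steps returned $e$. This is a nonnegative supermartingale starting at $1$, so it reaches $\exp(K)$ with probability at most $\exp(-K)$.

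Take a union bound over indices and starting steps. Outside a negligible event, $\sum\pi_e<K$ over every run of steps in which $e$ is not refreshed. The drift of $v_e$ over such a run is at most $2\gamma$.

**Proof of (I1):** Put

$$\Phi=\sum_e\cosh(Kv_e),\qquad Z=\Big(\sum_e\cosh^2(Kv_e)\Big)^{1/2}.$$

By (I2), $K|v_e-\hat v_e|\le0.01$. Therefore $\|\sinh(Kv)-\psi\|\le0.02Z$ and $\hat Z\ge0.98Z$. Since also $\hat Z\ge\sqrt N$,

$$\sinh(Kv)^\top g\le-\gamma\big(\hat Z-N/\hat Z\big)+0.02\gamma Z\le-0.96\gamma Z+\gamma\sqrt N.\tag{14}$$

On the event (11), $K|v_e'-v_e|\le1$ if $c_0$ is small enough. By (13) and Taylor's theorem, there is an absolute constant $C_1\ge3$, independent of $c_0$, such that on this event

$$\cosh(Kv_e')\le Y_e:=\cosh(Kv_e)+K\sinh(Kv_e)\,d_e+C_1K^2\cosh(Kv_e)(\xi_e^2+\chi_e^2).$$

For every outcome of the trials, $d_e^2\le3(\xi_e^2+\chi_e^2)$, and so

$$Y_e\ge\cosh(Kv_e)\big(1-K|d_e|+K^2d_e^2\big)>0.$$

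Consequently $\mathbb E[\Phi'\mathbf 1_{(11)}]\le\sum_e\mathbb EY_e$, where the right side is not conditioned on (11).

From (I1), (6) and (9),

$$\|\mathbb Ed-g\|\le2\eta\sqrt N+0.01\|\delta\|\le0.06\gamma,$$

$$\big\|(\mathbb E\xi_e^2+\chi_e^2)_e\big\|\le\|\delta\|^2+2\gamma^2/K+\|\chi\|^2\le54\gamma^2.$$

Combine these with (14), the Cauchy–Schwarz inequality and $K\gamma=c_0$:

$$\mathbb E[\Phi'\mathbf 1_{(11)}]\le\Phi+c_0\sqrt N-c_0Z\,(0.9-54C_1c_0)\le\Phi+\sqrt N.$$

The last inequality holds once $c_0\le1/(60C_1)$.

At the change of objective, both the old and the new $\tilde r_e$ have absolute value at most $1/(\zeta(u_e-l_e))$. Also $\beta\le\zeta\gamma$ and $\sigma_e\le(u_e-l_e)/2$. Each $v_e$ thus changes by at most $\gamma$, and $\Phi$ at most doubles.

After $k$ steps, the expectation of $\Phi$, restricted to runs with no earlier failure, is therefore at most $2(N+k\sqrt N)$. A violation of (I1) forces $\Phi\ge\cosh(K/100)$. By Markov's inequality this is negligible.

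There are $O(\sqrt NK^2)$ steps. For large $C_0$, all the negligible events, including those of Appendix B, have total probability at most $\zeta$.

**Extracting the answer:** In the final state, define

$$f_e^*=f_e+\sigma_eC_e^\top H^{-1}\rho.$$

This preserves block sums and gives $Af^*=b$. By (I4), $\|CH^{-1}\rho\|\le\gamma$. So $f^*$ is strictly inside its bounds, and with the same $s$ its centrality values are $v_e+O(\gamma)$, which are at most $1$ in absolute value.

Put $d_1=f_e^*-l_e$ and $d_2=u_e-f_e^*$. Then $\phi_e'(f_e^*)=1/d_2-1/d_1$ and $\phi_e''(f_e^*)^{1/2}\le1/d_1+1/d_2$. It follows that

$$-2/d_1\le s_e\le2/d_2.$$

Hence $s_e(\tilde f_e-f_e^*)\le2$ for every $\tilde f\in\mathcal F$. Sum over $e$. The block multipliers cancel, leaving

$$\tilde r^\top\tilde f+y^\top(A\tilde f-b)-\tilde r^\top f^*\le2N/\beta\le1.$$

Since $\tilde r=r/(\zeta\Gamma)$, the vector $\zeta\Gamma y$ is the required dual answer.

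To approximate $f^*$, start from $z=0$ and iterate $z\leftarrow z+\tilde H^{-1}(\rho-C^\top Cz)$. An iteration costs $O(Nm)$. By (I3), it reduces the $H$-norm distance to $H^{-1}\rho$ by a factor of at least four. After $O(\log(1/\zeta))$ iterations that distance is at most $\zeta\gamma$. The point with coordinates $f_e+\sigma_eC_e^\top z$ then lies in $\mathcal F$ and is within $\zeta(u_e-l_e)$ of $f^*$ in each coordinate. ∎

### 3.6 Proof of Theorem 3.1

Put $\varepsilon_1=\varepsilon/2400$. For $\lambda\in D$ we have $\|c+M^\top\lambda\|_\infty\le U+mU^2\le R$. Choose $\zeta_0=\varepsilon_1/(84nUR)$, so that the additive error in Theorem 3.5 is at most $\varepsilon_1$ for these directions.

**A starting point for each block program:** In a kept pool, let each variable use the fraction $\zeta_0/(2W)$ of its capacity, where $W\in[\zeta_0,n]$ is the total mass on its side of the pool. The two sides cancel.

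With these pool values, set $f_k^\pm=2R\pm(Mx(f)-\theta)_k/2$ and $f_k^\circ=-4R$. This point is feasible, and its relative distance from all bounds is at least $\zeta_0/(2n)$.

The program has $N=\tilde O(n)$ variables, and its ranges and rewards are polynomially bounded in $nU$. Apply Theorem 3.7 with $\Gamma=8RU$ and $\zeta=(\varepsilon/(nU))^{C_2}$, for a large constant $C_2$.

**Progress in one round:** Define $L_Q(y)=\max_{x'\in x+Q}\ell(x',y)$. Since $x+Q\subseteq\Pi$, this function is $R$-Lipschitz in the $\ell_1$ norm. Maximizing over the three-variable blocks shows that

$$c^\top x+\Psi(y)\ge L_Q(y)+4R\|y-\lambda\|_1\ge L_Q(\lambda),$$

where $\lambda$ is the clipping of $y$.

Every $\lambda'\in D$ satisfies $\lambda_k'(f_k^+-f_k^-)\ge\lambda_k^-f_k^+-\lambda_k^+f_k^-$. Applied to the feasible point $f^*$, this gives

$$c^\top x+r^\top f^*\le V(x(f^*)).$$

The function $V$ is also $R$-Lipschitz in the $\ell_1$ norm. For large $C_2$, the two guarantees of Theorem 3.7 therefore imply $L_Q(\lambda)\le V(x^+)+\varepsilon_1$.

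Now apply Theorem 3.5 with $s=c+M^\top\lambda$:

$$\begin{aligned}L(\lambda)&=\ell(x,\lambda)+h_{\Pi-x}(s)\\&\le\ell(x,\lambda)+48\big(L_Q(\lambda)-\ell(x,\lambda)\big)+\varepsilon_1\\&\le48V(x^+)-47V(x)+49\varepsilon_1.\end{aligned}\tag{15}$$

**Convergence:** Let $V^*=\max_\Pi V$. Since $V^*\le L(\lambda)$, inequality (15) gives

$$V^*-V(x^+)-49\varepsilon_1\le\frac{47}{48}\big(V^*-V(x)-49\varepsilon_1\big).$$

The initial gap is polynomial in $nU$. After $O(\log(nU/\varepsilon))$ rounds, $V^*-V(x)\le50\varepsilon_1$. In the next round, (15) gives

$$L(\lambda)-V(x^+)\le47\cdot50\varepsilon_1+49\varepsilon_1\le\varepsilon.$$

All rounds succeed with probability at least $1/2$. Membership in $\Pi$ and the final gap can be checked in $O(nm+n\log n)$ operations. Restart if the check fails or if a run attempts an undefined operation. The expected number of runs is at most two. ∎

## 4 FURTHER CONSEQUENCES

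### 4.1 System-wide constraints

**Corollary 4.1.** *Suppose several requests have their own candidate lists and attention vectors, with $n$ request–item pairs in total, and are coupled by $m\le n$ linear constraints on exposure. Theorem 3.1 holds with $\Pi$ replaced by the product of their permutahedra.*

*Proof.* Build the pools separately for each request. Support functions add over products, so Theorem 3.5 holds with the same constants. The rest of the proof is unchanged. ∎

### 4.2 Rank regression and ordered weighted norms

**Corollary 4.2.** *Let $X\in\mathbb R^{n\times m}$ with $m\le n$, let $y\in\mathbb R^n$, and let $w$ be nonincreasing. Suppose their entries and the endpoints of a box $D$ are bounded in absolute value by $U$. Within the time bound of Theorem 3.1, each of the following can be minimized over $\lambda\in D$ to additive error $\varepsilon$:*

1. *Jaeckel's rank dispersion $w^\top\operatorname{sort}(y-X\lambda)$ [14];*
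2. *for $w\ge0$, the ordered weighted $\ell_1$ loss $w^\top\operatorname{sort}(|y-X\lambda|)$.*

*Proof.* For the first, take $a=w$, $c=y$, $M=-X^\top$ and $\theta=0$. For the second, use the $2n$ affine functions $\pm(y-X\lambda)_i$ and take $a=(w,0,\dots,0)$. In each case the objective is $L$, and the output satisfies $L(\lambda)\le V(x)+\varepsilon\le\min_DL+\varepsilon$. ∎

## 5 CONCLUSION

For arbitrary shared attention scores and up to $n^{0.36}$ dense constraints, the constrained ranking LP can be solved to high accuracy in nearly the time needed to read it. It remains open whether the term $\sqrt n\,m^\omega$ can be reduced to the $m^{2.5}$ known for ordinary LPs, and whether $nm$ can be replaced by $n$ plus the number of nonzero entries of $M$. The logarithmic factors have not been optimized, and practical performance has not been tested.

# Appendices

## A SCHEDULE SUBROUTINE

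We prove Lemma 3.3. A *track* is a step function from $[0,1)$ to positions, and its *value* is its average attention score. Start with the $n$ constant tracks.

Let the exposures of the unassigned items be $x_1\ge\dots\ge x_k$, and let the values of the unused tracks be $b_1\ge\dots\ge b_k$. We maintain that the two totals agree and that every prefix sum of $x$ is at most the corresponding prefix sum of $b$. This holds initially by (1).

If $k=1$, assign the last track to the last item. Otherwise $b_1\ge x_1\ge b_k$, so there is a $j$ with $b_j\ge x_1\ge b_{j+1}$. Consider the track that follows track $j$ before time $t$ and track $j+1$ afterwards. Its value varies continuously from $b_{j+1}$ to $b_j$, so it equals $x_1$ for some $t$. Assign that track to the item. Keep the complementary track, whose value $b_j+b_{j+1}-x_1$ lies in $[b_{j+1},b_j]$.

The invariant is preserved. For $i<j$,

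$$x_2+\dots+x_{i+1}\le ix_1\le b_1+\dots+b_i.$$

For $i\ge j$, the first $i$ remaining tracks have total value $b_1+\dots+b_{i+1}-x_1$, which is at least $x_2+\dots+x_{i+1}$.

At each time, the tracks occupy distinct positions. Each of the $n-1$ splices adds at most one switching time and two pieces. This gives the stated counts.

Store each track in a balanced search tree with subtree integrals, and keep the track values in another search tree. To find $t$, binary search for a sign change among the breakpoints of one track, then among those of the other, and solve a linear equation on the remaining interval. Each splice, including splitting and joining the trees, costs $O(\log^2n)$ operations. ∎

## B SAMPLING AND UPDATE SUBROUTINES

**Evaluating coordinates:** Extend the columns and the step vector to

$$A_e^+=(A_e,\ \psi_e/\sigma_e),\qquad z^+=(z,\ -\gamma/\hat Z),$$

and put $C_e^+=\sigma_e(A_e^+-\bar A^+_{B(e)})$. Then $q_e=(A_e^+)^\top z^+$ and $\delta_e=(C_e^+)^\top z^+$.

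The quantities $f_e,\sigma_e,\psi_e$ change only at indices involved in line 4. For each block, store the sums of $\sigma_e^2$, $\sigma_e^2A_e^+$, $\sigma_e\psi_e$ and $\sigma_e\psi_eA_e$. Globally, store $\rho$, $\|\psi\|^2$ and

$$C^\top\psi=\sum_B\Big(\sum_{e\in B}\sigma_e\psi_eA_e-\bar A_B\sum_{e\in B}\sigma_e\psi_e\Big).$$

Changing one index updates these in $O(m)$ operations. Any single $q_e$, $\delta_e$, $\tilde\tau_e$ or $\pi_e$ can then be evaluated in $\tilde O(m)$ operations.

**Block multipliers:** Keep the running sum $Y$ of $z^+/\beta$ over all steps. Between modifications of a block, $\bar A_B^+$ is constant, and by line 5 so is $t_B+(\bar A_B^+)^\top Y$. Store this constant. When the block is modified, first recover $t_B$ and then recompute the constant. Any $t_B$, and hence any $v_e$, is thus available in $O(m)$ operations.

**A tree of sketches:** Build a balanced binary tree over the blocks, and continue it with a balanced binary tree inside each block. Let $h=O(\log N)$ exceed its depth. Draw once a Gaussian matrix $G$ as in (F1), with $800h^2K$ rows and columns $G_e$. For a node with leaf set $I$, define

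$$S_I=\sum_{e\in I}G_e(C_e^+)^\top.$$

At a node within a block, store $\sum_{e\in I}\sigma_eG_e(A_e^+)^\top$ and $\sum_{e\in I}\sigma_eG_e$. Together with the block average, these determine $S_I$. At a node above the blocks, store $S_I$ itself.

Changing one index affects stored values only along its path to the root, and costs $\tilde O(m)$. Building the tree costs $\tilde O(Nm)$. It is rebuilt once, at the change of objective.

**Drawing an index:** A query is a matrix $\Theta$ with $m+1$ rows and at most $K$ columns, for which the numbers $p_e=\|\Theta^\top C_e^+\|^2$ sum to at most $1/4$. It must return $e$ with probability exactly $p_e$. Call $G$ *good* for the query if, at every node,

$$\|S_I\Theta\|_F^2\in\Big(1\pm\frac1{10h}\Big)\sum_{e\in I}p_e.$$

Use $\|S_I\Theta\|_F^2$ as the estimate at node $I$. Enter the tree with probability twice the root's estimate. Then descend, choosing each child in proportion to its estimate. The probability $\hat p_e$ of reaching the resulting leaf $e$ is computed along the way. If $G$ is good, then with $\alpha=1/(10h)$,

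$$\hat p_e\ge2(1-\alpha)\Big(\frac{1-\alpha}{1+\alpha}\Big)^{h-1}p_e\ge p_e.$$

Accept the leaf with probability $p_e/\hat p_e$. A draw costs $\tilde O(m)$ and has exactly the required distribution whenever $G$ is good.

**Implementing the trials:** Line 3 is a query whose columns are multiples of $(z_k,0)$. Its total mass is at most $1/4$ by (7).

For line 4, choose uniformly one of the four summands of $\pi_e$, each including the factor $K$. Return $e$ with probability $4/N_0$ times that summand. By (6) and (7), each choice has total mass at most $1/4$. The summands involving $\tilde\tau_e$ and $\delta_e^2$ are queries as above. The constant summand needs a uniform draw. The summand involving $g_e^2$ uses a tree of partial sums of $\psi_e^2$. Partners are drawn from trees of partial sums of $\sigma_e^2$.

**Reusing the sketch:** The queries of the ideal algorithm are independent of $G$. By (F1) and a union bound over its steps, query columns and tree nodes, the event that $G$ is bad for one of them is negligible.

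For each fixed $G$, the implementation and the ideal algorithm have identical transition probabilities until the first query for which $G$ is bad. They can therefore be coupled to agree until that query. Averaging over $G$ shows that, outside a negligible event, they agree for the whole run analyzed in Section 3.5. ∎
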